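\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,parskip}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Resource Allocation with Population Dynamics:\\ Convergence Conditions that Allow Steep Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the resource-allocation model of Epperlein and Mare\v{c}ek [arXiv:1604.03458], a Markovian population of agents responds to exponentially smoothed costs and volatilities. Convergence in distribution was asserted there for costs with a small Lipschitz constant. We show that no such bound suffices, and prove convergence under conditions that allow arbitrarily steep costs. We assume non-decreasing, non-constant costs, a positive transition matrix on all populations, one policy that considers only volatility, and distinct smoothing constants that are rational or avoid an explicit null set. If agents may abstain, convergence holds for any number of resources and all such costs. If they may not, as in the original model, it holds with a unique limit in two cases: for two resources whose cost ranges overlap and differ in length, and for any number of resources with explicitly non-degenerate costs and sufficiently slow smoothing. For rational smoothing constants, the rate is exponential.
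\end{abstract}

\section{Introduction}\label{sec:intro}

An authority that publishes information about shared resources changes the demand for them. If a road operator reports that one route is fast, drivers move to it, and the next report reflects their move. Planning and simulation both need this loop to settle down statistically.

Epperlein and Mare\v{c}ek~\cite{EM} proposed a model of the loop in which the authority broadcasts a smoothed cost and a smoothed volatility for each resource. Each agent minimises its own combination of the two, and the composition of the population follows a Markov chain. Their main result~\cite[Thm.~3]{EM} states that signals and congestion converge in distribution if the Lipschitz constants of the costs are small enough. Its proof treats the number of users of a resource as a Lipschitz function of the signal. That number is an integer, however, and it jumps whenever a group of agents changes its preference. The statement itself turns out to fail: with three or more resources, the whole population can circulate among them for ever, however flat the costs are.

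We prove a convergence theorem that takes the jumps into account and puts no bound on the slopes of the costs. It needs a positive transition matrix, a policy based on volatility alone, and an arithmetic condition on the two smoothing constants, which all distinct rational pairs and almost all real pairs satisfy. When the number of active agents fluctuates, it covers all non-decreasing, non-constant costs. When that number is fixed, it covers two resources with overlapping cost ranges of different lengths, and any number of resources with non-degenerate costs and slow smoothing.

The main step is to show that near-ties between resources are very unlikely. This is not automatic, because the randomness is discrete, depends discontinuously on the past, and has no effect while all agents agree. We turn a near-tie into an exact linear relation among past congestion profiles, and use a non-Archimedean absolute value to show that the population rarely obeys such a relation.

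Section~\ref{sec:mod} describes the model and Section~\ref{sec:ifs} the tools. The main result is in Section~\ref{sec:main}, followed by examples and counterexamples in Section~\ref{sec:examples}, a comparison with earlier work in Section~\ref{sec:related}, and the cases left open in Section~\ref{sec:concl}. Appendix~\ref{sec:app} contains the deterministic part of the proof.

\section{The Model}\label{sec:mod}

We use the model of~\cite{EM}, together with a variant in which agents may abstain. The assumptions of this section are in force throughout, unless stated otherwise.

\subsection{Resources}

There are $M\ge2$ resources and $N\ge1$ agents. The \emph{congestion profile} $n_t=(n_t^1,\dotsc,n_t^M)$ lists the numbers of users at time $t$, and resource $m$ then costs $c_m(n_t^m)$. Each $c_m:\{0,\dotsc,N\}\to\reals$ is non-decreasing, and
\[
 b_m:=c_m(N)-c_m(0)>0 .
\]
For one case of the main result, define $\theta$, $y_m$ and $\nu_m$ by
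\begin{equation}\label{eq:nu}
 y_m=\frac{(\theta-c_m(0))^+}{b_m},\qquad \sum_{m=1}^M y_m=1,\qquad \nu_m=2b_my_m(1-y_m).
\end{equation}
Thus $y$ is the equilibrium split when each cost is replaced by its chord.

\subsection{Central Authority and Signalling Scheme}

The authority chooses $q_1,q_2\in(0,1)$ and broadcasts $s_t=(u_t^m,v_t^m)_{m=1}^M$, where
\begin{equation}\label{eq:uv}
\begin{split}
 u_{t+1}^m&=q_1u_t^m+(1-q_1)\,c_m(n_t^m),\\
 v_{t+1}^m&=q_2v_t^m+(1-q_2)\,\bigl|c_m(n_t^m)-u_t^m\bigr|.
\end{split}
\end{equation}
We write this as $s_{t+1}=F_{n_t}(s_t)$, and call $|c_m(n_t^m)-u_t^m|$ the \emph{deviation}. Put $B=1+\max_{m,j}|c_m(j)|$. Signals are taken in the invariant set $X=([-B,B]\times[0,2B])^M$. This loses nothing, since any initial signal with $v\ge0$ enters $X$ by a deterministic time.

Call a real number $x$ \emph{tame} if it is rational or transcendental, and there are $C>0$ and $\beta\ge1$ such that
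\begin{equation}\label{eq:tame}
 f(x)=0\quad\text{or}\quad |f(x)|\ge\exp(-Ck^\beta)
\end{equation}
for every $k\ge1$ and every integer polynomial $f$ of degree at most $k$ with coefficients at most $e^k$ in modulus. The pair $(q_1,q_2)$ is \emph{admissible} if $q_1\ne q_2$ and both $q_1$ and $q_1/q_2$ are tame.

Every rational number is tame with $\beta=1$, as one sees by clearing denominators. A transcendental number that is not tame lies, for infinitely many $k$, within $e^{-k^3}$ of a root of one of $e^{O(k^2)}$ non-zero polynomials of degree at most $k$. Hence the numbers that are not tame form a set of Hausdorff dimension zero. In particular, all pairs of distinct rationals, and almost all real pairs, are admissible.

\subsection{Agents and their Policies}

The policies form a finite set $\Omega\subset[0,1]$. An agent with policy $\omega$ picks
\[
 \pi^\omega(s)=\arg\min_{m}\ \omega u^m+(1-\omega)v^m ,
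\]
with ties resolved in favour of the smallest index. All choices are determined by the signs of the \emph{margins}
\[
 D_\omega^{ml}(s)=\omega(u^m-u^l)+(1-\omega)(v^m-v^l),\qquad \omega\in\Omega,\ m\ne l .
\]
We call this setting, which is that of~\cite{EM}, \emph{fixed demand}. Under \emph{elastic demand}, there is one further policy, which always picks a dummy option $0$ and uses no resource. The set of options is $V=\{1,\dotsc,M\}$ in the first case and $V=\{0,\dotsc,M\}$ in the second. The set $\cN$ of profiles consists of all distributions of $N$ agents over $V$.

\subsubsection{Population Dynamics}

A \emph{population} is a distribution of the $N$ agents over the policies. The population $i_t$ is a Markov chain on the set $\mathcal K$ of all populations, with transition matrix $P$, and we assume
\[
 \delta:=\min_{i,j}p_{ij}>0 .
\]
This includes the matrices $p_{ij}\propto\psi^{\Delta(i,j)}$ of~\cite[App.~A.2]{EM}, for every $\psi\in(0,1]$ and every metric $\Delta$. The profile is a function $n_t=n(s_t,i_t)$ of the \emph{state} $z_t=(s_t,i_t)$, which is a Markov chain on $X\times\mathcal K$.

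\section{Iterated Function Systems with Discontinuities}\label{sec:ifs}

We index the maps by profiles rather than by populations. In the norm $\|s\|=\max_m\max\{|u^m|,|v^m|/2\}$, the set $X$ has diameter $2B$, the margins are $4$-Lipschitz, and each $F_n$ is a contraction, resource by resource, with constant
\[
 \lambda=\max\{q_1,(1+q_2)/2\}<1 .
\]
The discontinuities then lie in the probabilities with which the maps are applied.

For $\sigma\in\{\pm1\}^M$, let $F_{n,\sigma}$ be the map obtained from~\eqref{eq:uv} by replacing each deviation with $\sigma^m(c_m(n^m)-u^m)$. It is an invertible affine $\lambda$-contraction. For a word $\bw$ of pairs $(n,\sigma)$, let $F_\bw$ be the corresponding composition, with the first letter applied first.

\subsection{Reachability}

Let $R(s)\subset V$ be the set of options that some policy picks at $s$. A profile is \emph{feasible} at $s$ if it places all agents in $R(s)$. These are exactly the profiles produced at $s$ by some population. A signal is \emph{reachable} from $s$ in $t$ steps if it results from $t$ successive feasible profiles.

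Two signals are \emph{$T$-equivalent} if every sequence of $T$ populations produces the same $T$ profiles from both. There are finitely many equivalence classes, which we call \emph{$T$-classes}. We use three deterministic conditions.

\begin{itemize}
\item[(C)] There is an $L$ such that, for every $s\in X$, the following graph on $V$ is connected: two options are adjacent if both belong to $R(s')$ for some $s'$ reachable from $s$ in fewer than $L$ steps.
\item[(A)] For every $T$ there is a $K$ such that, from every signal, some $T$-class is reachable both in $t$ and in $t+1$ steps, for some $t<K$.
\item[(U)] For every $T$ there are a $K$ and a $T$-class that is reachable from every signal in at most $K$ steps.
\end{itemize}

Condition (C) says that the policies disagree often enough. Conditions (A) and (U) will give aperiodicity and uniqueness.

\subsection{Two Results on Operators}

\begin{theorem}[Jacobs, de Leeuw and Glicksberg; see {\cite[Ch.~16]{EFHN}}]\label{thm:jdlg}
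Let $Q$ be a linear operator of norm at most $1$ on a complex Banach space, all of whose orbits are relatively compact. Then the space is the direct sum of $\{f:Q^tf\to0\}$ and the closed span of the eigenvectors with eigenvalues of modulus $1$.
\end{theorem}

\begin{theorem}[Ionescu Tulcea and Marinescu, Hennion~\cite{Hen}]\label{thm:hen}
Let $(\cL,\|\cdot\|)$ be a complex Banach space whose unit ball is totally bounded in a second norm $|\cdot|\le\|\cdot\|$. Let $Q:\cL\to\cL$ be linear, with $|Qf|\le|f|$ and $\|Q^tf\|\le C|f|+\vartheta^t\|f\|$ for all $f$ and $t$, where $\vartheta<1$. Then, for some $c>0$,
\[
 Q^t=\sum_\zeta\zeta^tE_\zeta+O(e^{-ct})
\]
in operator norm. The sum is finite and runs over the eigenvalues of modulus $1$, and $E_\zeta$ are the eigenprojections.
\end{theorem}

\section{The Main Result}\label{sec:main}

A \emph{test function} is a function $\varphi:X\times\cN\to[-1,1]$ that is $1$-Lipschitz in the signal. The \emph{empirical distribution} at time $t$ is the uniform distribution on the list $(s_j,n_j)_{0\le j<t}$.

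\begin{theorem}\label{thm:main}
Let the costs be non-decreasing and non-constant, let $P$ be positive, let $0\in\Omega$, and let $(q_1,q_2)$ be admissible. Assume one of the following.
\begin{itemize}
\item[(a)] Demand is elastic.
\item[(b)] Demand is fixed, $M=2$, $\Omega\ne\{0\}$, $b_1\ne b_2$, $c_1(0)<c_2(N)$ and $c_2(0)<c_1(N)$.
\item[(c)] Demand is fixed, $1\in\Omega$, the numbers $c_m(0)$ are pairwise distinct, and so are the numbers $\nu_m$ of~\eqref{eq:nu}. Moreover, $q_1>\bar q_1$ and $q_2>\bar q_2$, for a threshold $\bar q_1<1$ depending only on the costs and a threshold $\bar q_2<1$ depending only on the costs and $q_1$.
\end{itemize}
Then, for every initial state $z$, the pair $(s_t,n_t)$ converges in distribution to a limit $\Pi_z$. The empirical distribution almost surely converges weakly to a member of a finite set that does not depend on $z$. In cases (b) and (c), all these limits are one and the same distribution.

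If $q_1$ and $q_2$ are rational, there are $C,c>0$ such that, for all $z$, all $t$ and all test functions $\varphi$,
\begin{equation}\label{eq:rate}
 \Bigl|\E_z\varphi(s_t,n_t)-\int\varphi\,d\Pi_z\Bigr|\le Ce^{-ct}.
\end{equation}
\end{theorem}

Appendix~\ref{sec:app} proves (C) and (A) in all three cases, and (U) in cases (b) and (c). For $M=2$, distinctness of $\nu_1$ and $\nu_2$ implies $b_1\ne b_2$. Theorem~\ref{thm:main} therefore follows from the next criterion.

\begin{theorem}\label{thm:crit}
Let the costs be non-decreasing and non-constant, let $P$ be positive, and let $(q_1,q_2)$ be admissible. Assume (C), and assume $b_1\ne b_2$ if $|V|=2$. Then there is a $p\ge1$ such that, for every initial state, $(s_t,n_t)$ converges in distribution along each residue class modulo $p$. For rational $q_1,q_2$, the rate is as in~\eqref{eq:rate}. The empirical distribution converges almost surely to a member of a fixed finite set.

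Under (A), one can take $p=1$. Under (A) and (U), all the limits coincide.
\end{theorem}

\begin{proof}
Fix a $\beta$ for which~\eqref{eq:tame} holds for both $q_1$ and $q_1/q_2$, with $\beta=1$ if both are rational. The positive constants $C,c$ may change from line to line, but never depend on the initial state. Let $\F_t$ be generated by $i_0,\dotsc,i_{t-1}$, so that $s_t$ is $\F_t$-measurable.

\underline{Step 1:} \emph{The population cannot follow a prescription for long.}
Let $\chi(s,n)$ be a label with the following property: from every signal one can reach, in fewer than $L$ steps, a signal at which two feasible profiles have different labels. Let $\xi_j$ be any $\F_j$-measurable labels. Then, for $t,k\ge1$,
\begin{equation}\label{eq:kill}
 \prob\bigl(\chi(s_j,n_j)=\xi_j\text{ for }t\le j<t+k\bigm|\F_t\bigr)\le(1-\delta^L)^{\lfloor k/L\rfloor}.
\end{equation}
Indeed, for $j\ge1$, each profile feasible at $s_j$ has probability at least $\delta$ given $\F_j$. So in each block of $L$ steps, with conditional probability at least $\delta^L$, the process moves to a signal offering two labels and then takes a label other than the prescribed one.

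\underline{Step 2:} \emph{Smoothed costs do not concentrate.}
Fix resources $m\ne l$. Consider a non-constant real function on $\cN$ of the form $g(n)=g_1(n^m)+g_2(n^l)$, and let $\osc g=\max g-\min g$. We claim that there is a $C_1$ such that, for $t,k\ge1$ and every $\F_t$-measurable interval $I$ of length $|I|\le e^{-C_1k^\beta}\osc g$,
\begin{equation}\label{eq:anti}
 \prob\Bigl(\sum_{j=0}^{k-1}q_1^{k-1-j}g(n_{t+j})\in I\Bigm|\F_t\Bigr)\le Ce^{-ck},
\end{equation}
with all constants independent of $g$. After conditioning, we may treat $I$ as fixed.

Among the indicator functions of the sets $\{n^m=j\}$ and $\{n^l=j\}$, choose $e_1,\dotsc,e_d$ so that $1,e_1,\dotsc,e_d$ is a basis of their span. Write $g=\gamma_0+\sum_a\gamma_ae_a$ and $\gamma=(\gamma_1,\dotsc,\gamma_d)$, so that $\osc g\le d\|\gamma\|_\infty$. Let $\mathbb K=\mathbb Q(q_1)$. To a word $(n_0,\dotsc,n_{k-1})\in\cN^k$ attach the vector
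\[
 \Bigl(\sum_jq_1^{k-1-j}e_a(n_j)\Bigr)_{a=1}^d\in\mathbb K^d .
\]
Let $S$ be the set of words for which the sum in~\eqref{eq:anti} lies in $I$.

Suppose that the differences of the vectors attached to $S$ span $\mathbb K^d$. Take $d$ independent differences as the rows of a matrix $A$. Its entries are bounded by $1/(1-q_1)$, and $\|A\gamma\|_\infty\le|I|$. Cramer's rule gives $|\det A|\osc g\le C|I|$. On the other hand, $\det A$ is a non-zero value at $q_1$ of an integer polynomial of degree at most $dk$, with coefficients bounded by $d!\,k^d$. Hence $|\det A|\ge e^{-Ck^\beta}$, which is a contradiction if $C_1$ is large.

Some non-zero $\tilde\gamma\in\mathbb K^d$ is therefore orthogonal to all the differences. The function $\tilde g=\sum_a\tilde\gamma_ae_a$ is non-constant and has the form $\tilde g_1(n^m)+\tilde g_2(n^l)$, with $\mathbb K$-valued $\tilde g_1,\tilde g_2$. Moreover,
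\begin{equation}\label{eq:exact}
 \sum_jq_1^{-j}\tilde g(n_j)\quad\text{takes the same value on all words of }S .
\end{equation}

The field $\mathbb K$ has a non-Archimedean absolute value with $|q_1|_*>1$. For rational $q_1$, use a prime dividing the denominator. For transcendental $q_1$, put $|f(q_1)|_*=2^{\deg f}$ for non-zero $f\in\mathbb Q[x]$ and extend to quotients. Rescale $\tilde g$ so that $\max_{n,n'}|\tilde g(n)-\tilde g(n')|_*=1$. The relation $|\tilde g(n)-\tilde g(n')|_*<1$ is an equivalence on $\cN$ with at least two classes. Label each profile by its class.

If two words of $S$ agree before position $j$, then~\eqref{eq:exact} gives
\[
 |\tilde g(n_j)-\tilde g(n'_j)|_*=\Bigl|\sum_{i>j}q_1^{j-i}\bigl(\tilde g(n_i)-\tilde g(n'_i)\bigr)\Bigr|_*<1 .
\]
So the label of each letter of a word in $S$ is prescribed by the earlier letters.

To apply Step 1, it suffices by (C) to show that every connected graph on $V$ has an edge that supports two profiles with different labels. This is clear if $V=\{m,l\}$. Otherwise, one of the two resources, say $l$, has a neighbour outside $\{m,l\}$. Suppose that no edge supports two labels. On the edge just found, $n^m=0$ and $n^l$ is arbitrary, so all differences of values of $\tilde g_2$ have $|\cdot|_*<1$. On an edge at $m$, the load $n^m$ is arbitrary, so the same follows for $\tilde g_1$. Then all profiles have the same label, a contradiction. Thus~\eqref{eq:kill} proves~\eqref{eq:anti}.

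\underline{Step 3:} \emph{Near-ties are rare.}
We show that
\begin{equation}\label{eq:margin}
 \varepsilon_t:=\sup_z\prob_z\Bigl(\min_{\omega,\,m\ne l}|D^{ml}_\omega(s_t)|\le8B\lambda^t\Bigr)\le C\exp(-ct^{1/\beta}).
\end{equation}
Fix $\omega,m,l$. If $1$, $c_m(n^m)$ and $c_l(n^l)$ are linearly independent on $\cN$, put $D=D_\omega^{ml}$ and $J=\{m,l\}$. This always happens when $|V|\ge3$, as one sees by placing all agents on $m$, on $l$, and on a third option.

Otherwise, $|V|=2$ and $c_l(n^l)=b_0-bc_m(n^m)$ for a constant $b_0$, with $b=b_l/b_m\ne1$. The pair $(b_0-bu_t^m,bv_t^m)$ then obeys the same recursion as $(u_t^l,v_t^l)$, so the two differ by $O(\lambda^t)$. In this case put $J=\{m\}$ and
\[
 D(s)=\omega(1+b)u^m+(1-\omega)(1-b)v^m-\omega b_0 .
\]
In both cases, it is enough to bound the probability that $|D(s_t)|\le C\lambda^t$.

Let $H$ be an affine function of $(u^j)_{j\in J}$, with coefficients $\alpha_j$ and $\alpha_m\ne0$. By linear independence, $g(n)=\sum_{j\in J}\alpha_jc_j(n^j)$ has $\osc g\ge c|\alpha_m|$. Expanding the last $k'$ steps of~\eqref{eq:uv} and using~\eqref{eq:anti}, we find a $C_2$, independent of $H$, such that
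\begin{equation}\label{eq:H}
 \prob\bigl(|H(s_{t'})|\le|\alpha_m|e^{-C_2k'^\beta}\bigr)\le Ce^{-ck'}\qquad(1\le k'<t').
\end{equation}
Let $\epsilon>0$ be a small constant, let $t$ be large, and put $k'=\lfloor\epsilon t^{1/\beta}\rfloor$. If $\omega=1$, then~\eqref{eq:H} with $H=D$ and $t'=t$ gives the required bound.

Now let $\omega<1$, so that the coefficient $\alpha'$ of $v^m$ in $D$ is non-zero. Put $k=\lfloor\epsilon k'\rfloor$ and $t'=t-k$. For each resource $r$, define $\sigma_j^r=1$ if $n_j^r=N$ and $\sigma_j^r=-1$ if $n_j^r=0$. For other loads, let $\sigma_j^r$ be the sign of $c_r(n_j^r)-u_j^r$, with zero counted as positive. The distance from $u_j^r$ to $[c_r(0),c_r(N)]$ is $O(q_1^j)$, so
\[
 s_{j+1}=F_{n_j,\sigma_j}(s_j)+O(q_1^j).
\]
Hence, if $|D(s_t)|\le C\lambda^t$, the word $(n_j,\sigma_j)_{t'\le j<t}$ belongs to the $\F_{t'}$-measurable set
\[
 S'=\{\bw\text{ of length }k:\ |D(F_\bw s_{t'})|\le C_3\lambda^{t'}\}
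\]
for a suitable constant $C_3$.

Take two words $\bw,\tilde\bw$ of length $k$ whose sign sequences for resource $m$ differ, and let $H=D\circ F_\bw-D\circ F_{\tilde\bw}$. The terms in $v$ cancel, and the coefficient of $u^m$ is
\[
 \alpha_m=-\alpha'(1-q_2)q_2^{k-1}\sum_{j=0}^{k-1}(q_1/q_2)^j(\sigma_j^m-\tilde\sigma_j^m).
\]
A non-zero polynomial with coefficients in $\{0,\pm2\}$ has no transcendental root and no positive rational root other than $1$. So $\alpha_m\ne0$, and~\eqref{eq:tame} gives $|\alpha_m|\ge e^{-Ck^\beta}$. For small $\epsilon$ and large $t$, we have $2C_3\lambda^{t'}\le|\alpha_m|e^{-C_2k'^\beta}$. By~\eqref{eq:H}, the probability that both words belong to $S'$ is at most $Ce^{-ck'}$.

There are at most $e^{Ck}$ pairs of words. Outside an $\F_{t'}$-measurable event of probability at most $Ce^{Ck-ck'}$, all words of $S'$ therefore share one sign sequence for resource $m$. The label $\sigma^m$ meets the hypothesis of Step 1, because an edge at $m$ supports both $n^m=0$ and $n^m=N$. Consequently,
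\[
 \prob\bigl(|D(s_t)|\le C\lambda^t\bigr)\le Ce^{Ck-ck'}+Ce^{-ck}.
\]
For small $\epsilon$, this proves~\eqref{eq:margin}.

\underline{Step 4:} \emph{A function space adapted to the discontinuities.}
Run the process from $z=(s,i)$ and $z'=(s',i)$ with the same populations, and let $\tau$ be the first time at which the profiles differ. For states with different populations, put $\tau=0$.

For equal populations, $\tau=t$ implies that $\|s_t-s'_t\|\le2B\lambda^t$ and that some margin satisfies $D^{ml}_\omega(s_t)\le0\le D^{ml}_\omega(s'_t)$. Thus $\prob(\tau=t)\le\varepsilon_t$. If $q_1,q_2$ are rational, choose $a>0$ with $\sum_te^{at}\varepsilon_t<\infty$. Otherwise take $a=0$, for which the sum is also finite. Define
\[
 d(z,z')=\|s-s'\|+\E[e^{a\tau};\tau<\infty].
\]
We do not need a triangle inequality for $d$. If the populations are equal and the signals are $T$-equivalent, then $\tau\ge T$, and the second term is at most $\sum_{t\ge T}e^{at}\varepsilon_t$. Hence the state space has finite partitions into sets of arbitrarily small $d$-diameter. For $t\ge1$, the Markov property gives
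\begin{equation}\label{eq:contr}
 \E[d(z_t,z'_t);\tau\ge t]\le\lambda^t\|s-s'\|+e^{-at}\,\E[e^{a\tau};t\le\tau<\infty].
\end{equation}
The right-hand side tends to $0$. It is also at most $\vartheta^td(z,z')$, where $\vartheta=\max\{\lambda,e^{-a}\}$.

Let $\cL$ be the Banach space of bounded complex functions with
\[
 [f]:=\sup_{z\ne z'}\frac{|f(z)-f(z')|}{d(z,z')}<\infty,
\]
normed by $\|f\|_\infty+[f]$. Let $\cC$ be its closure in $\|\cdot\|_\infty$. The partitions above show that bounded subsets of $\cL$ are relatively compact in $\cC$. For a test function $\varphi$, the function $f_\varphi(s,i)=\varphi(s,n(s,i))$ has $[f_\varphi]\le2$, since $d\ge1$ when the current profiles differ.

Let $Qf(z)=\E_zf(z_1)$. Splitting according to whether $\tau<t$ and using~\eqref{eq:contr}, we get
\[
 [Q^tf]\le2\|f\|_\infty+\vartheta^t[f].
\]
So Theorem~\ref{thm:jdlg} applies to $Q$ on $\cC$. For rational $q_1,q_2$, Theorem~\ref{thm:hen} also applies on $\cL$.

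\underline{Step 5:} \emph{Eigenfunctions.}
Fix $T$ with $\sum_{t\ge T}\varepsilon_t\le1/2$. A \emph{cell} is the product of a $T$-class and a single population. Two states in one cell have $\prob(\tau=\infty)\ge1/2$.

Let $f\in\cC$ satisfy $Qf=\zeta f$ with $|\zeta|=1$. Then $\zeta^{-t}f(z_t)$ is a bounded martingale, so
\[
 h_f(z):=\sup_t\E_z|\zeta^{-t}f(z_t)-f(z)|^2=\lim_tQ^t|f|^2(z)-|f(z)|^2 .
\]
It follows that $Qh_f\le h_f$, that $Q^th_f\to0$ pointwise, and that $h_f\le\|f\|_\infty^2-|f|^2$. For any two states and any $t\ge1$,
\[
 \prob(\tau=\infty)\,|f(z)-f(z')|\le h_f(z)^{1/2}+h_f(z')^{1/2}+\E[|f(z_t)-f(z'_t)|;\tau\ge t].
\]
The last term tends to $0$. This follows from~\eqref{eq:contr} for functions in $\cL$, and by uniform approximation for functions in $\cC$. Hence, for $z,z'$ in one cell,
\begin{equation}\label{eq:cell}
 |f(z)-f(z')|\le2h_f(z)^{1/2}+2h_f(z')^{1/2}.
\end{equation}
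If a state $\hat z$ has positive probability at time $t$ when starting from $z$, that probability is at least $\delta^t$. Both $|f(\hat z)-\zeta^tf(z)|^2$ and $h_f(\hat z)$ are then at most $\delta^{-t}h_f(z)$. So if $z$ and $z'$ lead with positive probability to the same cell at times $t,t'\le K$,
\begin{equation}\label{eq:meet}
 |\zeta^tf(z)-\zeta^{t'}f(z')|\le3\delta^{-K/2}\bigl(h_f(z)^{1/2}+h_f(z')^{1/2}\bigr).
\end{equation}

Let $K$ be the number of cells. Every path visits some cell at two times $t<t'\le K$. Apply~\eqref{eq:meet} with $z=z'$, along a sequence on which $|f(z)|\to\|f\|_\infty>0$ and hence $h_f(z)\to0$. This gives $\zeta^j=1$ for some $1\le j\le K$, so $\zeta^p=1$ for $p=K!$. Under (A), applied to $s_1$, we can take $t'=t+1$ with another value of $K$. Then $\zeta=1$, and we take $p=1$.

By Theorem~\ref{thm:jdlg}, $Q^{pt}f$ converges uniformly for every $f\in\cC$. As $X\times\cN$ is compact, taking $f=Q^jf_\varphi$ proves convergence in distribution along each residue class. In the rational case, Theorem~\ref{thm:hen} gives the rate.

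Under (U), every real $f\in\cC$ with $Qf=f$ is constant. Otherwise, normalise it so that $\sup f=1$ and $\inf f=-1$, and let $f(z)\to1$ and $f(z')\to-1$. Then $h_f(z)$ and $h_f(z')$ tend to $0$, contradicting~\eqref{eq:meet}. So under (A) and (U), the limit does not depend on $z$.

\underline{Step 6:} \emph{Empirical distributions.}
We begin with an argument of Breiman~\cite{Bre}. For $f\in\cC$, the averages $k^{-1}\sum_{j<k}Q^jf$ converge uniformly to some $\bar f$ with $Q\bar f=\bar f$. For every $j$, the strong law for bounded martingale differences shows that the time averages of $f(z_t)-Q^jf(z_t)$ tend to $0$ almost surely. Hence the time averages of $f(z_t)$ converge almost surely to the limit of the bounded martingale $\bar f(z_t)$. Also, the non-negative supermartingale $h_{\bar f}(z_t)$ tends to $0$ almost surely, because its mean does.

Apply this to $f_\varphi$ for a countable dense set of test functions, and call a path typical if all these statements hold along it. On a typical path, the empirical distribution converges. By~\eqref{eq:cell}, two typical paths that visit a common cell infinitely often have the same limit, whatever their initial states. So the number of limits is at most the number of cells. Under (A) and (U), each $\bar f_\varphi$ is the constant $\lim_tQ^tf_\varphi$, and all the limits coincide.
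\end{proof}

\begin{remark}
The arithmetic condition concerns only $q_1$ and $q_2$, which the authority chooses. None is imposed on the costs, the policies, $P$ or the initial state. The restriction $q_2>q_1$ of~\cite[Remark~1]{EM} is not needed in cases (a) and (b).
\end{remark}

\begin{remark}
Case (c) allows at most one resource with $y_m=0$. All $y_m$ are positive precisely when $\sum_m(\max_lc_l(0)-c_m(0))/b_m<1$, that is, when the costs are steep enough. Among such costs, the two distinctness conditions exclude only a null set.
\end{remark}

\section{An Illustration}\label{sec:examples}

The first simulation in~\cite[Sec.~5]{EM} has costs $x^2+0.4$ and $(x^3+0.7)/1.7$, where $x$ is the share of users, and $q_1=0.45$, $q_2=0.5$. Here $b_1=1$, $b_2=1/1.7$, and the cost ranges overlap. Case (b) gives exponential convergence to a unique limit, for every $N$, for both policy sets used there, and for both metrics. In the other two simulations, one resource is cheaper at all loads, and only their elastic versions are covered.

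Multiplying the costs and the initial signal by a positive number leaves every decision unchanged. A small Lipschitz constant therefore cannot by itself ensure convergence, once there is a single example of non-convergence.

\begin{proposition}\label{prop:cycle}
Let demand be fixed, and let $c_m(j)=\epsilon j/N$ for all $m$, with any $\epsilon>0$. For all $M\ge2$, $N$, $\Omega$, $P$ and $q_1,q_2\in(0,1)$, there is an initial signal from which all agents together visit the resources in cyclic order. In particular, $n_t$ does not converge in distribution. For $M\ge3$, this persists under small changes of the costs and of the initial signal.
\end{proposition}

\begin{proof}
By scaling, take $\epsilon=1$. First let $M\ge3$, and consider the periodic signal generated by the cyclic sequence of profiles. Put $A=(1+q_1+\dotsb+q_1^{M-1})^{-1}$. A resource last used $j$ steps ago, $1\le j\le M$, has $u=Aq_1^{j-1}$, which is smallest for $j=M$. Its deviation is $d_j=Aq_1^{j-1}$ for $j<M$, and $d_M=A(1+\dotsb+q_1^{M-2})$. Thus $d_{M-1}<\dotsb<d_1<d_M$. With indices modulo $M$, its volatility is
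\[
 v=\frac{1-q_2}{1-q_2^M}\sum_{i=0}^{M-1}q_2^i\,d_{j-1-i}.
\]
By the rearrangement inequality, this too is strictly smallest for $j=M$. So every policy strictly prefers the next resource in the cycle. Persistence follows from strictness and from the contraction of the maps $F_n$.

For $M=2$, start from $u_0=(q_1,1)/(1+q_1)-(e,e)$ with $e>0$ small, and choose $v_0^2-v_0^1=2e(1-q_2)/(q_1+q_2)$. Under the choices $1,2,1,2,\dotsc$, induction in~\eqref{eq:uv} gives $1-u_t^1-u_t^2=2eq_1^t$ and
\[
 u_t^2-u_t^1=(-1)^t\,\frac{1-q_1}{1+q_1},\qquad v_t^2-v_t^1=(-1)^t\,\frac{2e(1-q_2)}{q_1+q_2}\,q_1^t .
\]
So every policy makes these choices.
\end{proof}

This refutes~\cite[Thm.~3]{EM} under the usual meaning of convergence in distribution. If one reads that term as convergence of empirical distributions, the example still excludes a unique limit, since for $M=3$ the two cyclic orders give different periodic signals. The estimate that fails is the Lipschitz bound~(9) in~\cite{EM}.

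The proposition also shows that $b_1\ne b_2$ cannot be dropped from (b), and that the thresholds in (c) must depend on the costs when $M\ge3$. For the latter, take affine costs with distinct $b_m$ near $1$ and $c_m(0)=(1-b_m)/M$. Then $y_m=1/M$ and both distinctness conditions hold. Yet for any given $q_1,q_2$, the cycle survives when the $b_m$ are close enough to $1$.

\section{Related Work}\label{sec:related}

The model of~\cite{EM} builds on the signalling schemes of Mare\v{c}ek, Shorten and Yu~\cite{MSY1,MSY2}, who also described the alternation of traffic between two routes under scalar signals. Proposition~\ref{prop:cycle} shows that such cycles can survive two-parameter signals and an arbitrarily heterogeneous population.

Later work on such feedback loops mostly concerns agents that randomise. Fioravanti et al.~\cite{Fio} prove convergence to a unique invariant measure for stable controllers and filters, and Kungurtsev et al.~\cite{Kun} treat non-linear filters. This approach rests on the theorem of Barnsley et al.~\cite{BDEG}, which needs Dini-continuous probabilities bounded away from zero. Difonzo et al.~\cite{Dif} allow a switching surface and obtain a Filippov invariant measure, assuming positive probabilities and a compatibility condition between the invariant measures on its two sides. In our model, the probability of a profile jumps across hyperplanes and vanishes on open sets, so these results do not apply.

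The survey~\cite[Sec.~8.3]{GM} lists discontinuous probabilities among the open directions for iterated function systems. Jaroszewska~\cite{Jar} proved existence of an invariant measure for a class with piecewise constant probabilities. For chains with infinite memory, Gallo and Paccaut~\cite{GP} prove existence when the discontinuity set has negative pressure, and uniqueness under further conditions. The principle that rarely visited discontinuities do little harm is thus known. What we add is the estimate~\eqref{eq:margin}, which establishes this rarity for each given set of costs under condition (C). Results on deterministic piecewise contractions, such as those of Gaiv\~ao and Pires~\cite{GaP}, instead give asymptotic periodicity for almost every parameter in a family.

Several of our tools are borrowed. Lower bounds for integer polynomials have been used for exponentially weighted sums since Garsia~\cite{Gar}. The determinant argument in Step~2, which replaces approximate relations among arbitrary real digits by exact ones, follows Rapaport's treatment of self-similar measures with algebraic contractions~\cite{Rap}. There, the digits are independent. Here, they only retain some conditional unpredictability, as in the sources of Santha and Vazirani~\cite{SV}. Step~4 is a version of the Doeblin--Fortet method, with a distance built from the first time of disagreement.

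\section{Conclusions and Future Work}\label{sec:concl}

We have analysed the signalling scheme of~\cite{EM} without smoothing the decisions of the agents. The contributions are:
\begin{itemize}
\item Examples showing that small Lipschitz constants do not ensure convergence.
\item A bound on the probability of near-ties, and a resulting criterion for convergence, for positive transition matrices and admissible smoothing constants.
\item Convergence in the three cases of Theorem~\ref{thm:main}, with no bound on the slopes of the costs, and at an exponential rate for rational smoothing constants.
\end{itemize}

Several questions remain. With fixed demand, Theorem~\ref{thm:main} does not cover a resource that is cheapest at all loads, or two or more resources with $y_m=0$. With elastic demand, we do not claim that the limit is independent of the initial state. We have not treated inadmissible smoothing constants or transition matrices with zero entries, such as the time-of-day matrices of~\cite{EM}. Finally, the constants in~\eqref{eq:rate} come from worst-case estimates, and useful bounds on the length of a simulation would need a finer analysis.

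\appendix
\section{The Conditions (C), (A) and (U)}\label{sec:app}

A \emph{move to $m$} is the profile with all agents on resource $m$, and $F_m$ denotes its map. To \emph{use policy $\omega$} is to make the move to $\pi^\omega(s)$, which is always feasible. ``In bounded time'' means within a number of steps that does not depend on the initial signal.

\subsection{Repeating a Profile}

Let $\cD$ be the family of affine functions $D_\omega^{ml}\circ F_\bw$, and let $\cD_T$ be the finite subfamily in which $\bw$ has length less than $T$. If no member of $\cD_T$ vanishes at $x$, then, by continuity of the maps $F_n$, a neighbourhood of $x$ in $X$ lies in one $T$-class.

Fix a profile $n$, and put
\begin{equation}\label{eq:phi}
 \bar c_m=c_m(n^m),\qquad\kappa=\frac{1-q_2}{q_2-q_1},\qquad\phi^m=v^m+\kappa|u^m-\bar c_m| .
\end{equation}
The map $F_n$ multiplies $u^m-\bar c_m$ by $q_1$ and $\phi^m$ by $q_2$. Along an orbit $x_j=F_n^jx$, every affine function therefore has the form
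\begin{equation}\label{eq:exppoly}
 A_0+A_1q_1^j+A_2q_2^j .
\end{equation}
By Rolle's theorem, this has at most two real zeros $j$, unless $A_0=A_1=A_2=0$.

\begin{lemma}\label{lem:repeat}
Suppose that, for each $k$, one can reach in bounded time a signal from which some profile is feasible $k$ times in succession. Then (A) holds.
\end{lemma}
\begin{proof}
The $T$-class of a signal is determined by the signs, in $\{-,0,+\}$, of finitely many affine functions. These are the members of $\cD_T$ and the compositions of the functions $c_m(i)-u^m$, $0\le i\le N$, with the maps $F_\bw$ of length less than $T$. By~\eqref{eq:exppoly}, each sign differs between $x_j$ and $x_{j+1}$ for at most four integers $j$. If $k$ exceeds four times the number of functions, then $x_j$ and $x_{j+1}$ are $T$-equivalent for some $j<k$.
\end{proof}

\begin{lemma}\label{lem:sep}
Suppose that at $x$ the numbers $u^m-\bar c_m$ are pairwise distinct, and so are the numbers $\phi^m$. Then each member of $\cD$ vanishes at $F_n^jx$ for at most two $j$.
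\end{lemma}
\begin{proof}
Consider $D^{ml}_\omega\circ F_\bw$ with $\bw$ of length $t$. In~\eqref{eq:exppoly}, $A_2=(1-\omega)q_2^t(\phi^m-\phi^l)$, which is non-zero for $\omega<1$. For $\omega=1$, we have $A_1=q_1^t[(u^m-\bar c_m)-(u^l-\bar c_l)]\ne0$.
\end{proof}

\subsection{Case (a): Elastic Demand}

The profile in which everybody abstains is always feasible, so Lemma~\ref{lem:repeat} gives (A).

For (C), repeat that profile $k$ times, and then use policy $0$ for $M$ steps. During these $M$ steps, a resource not yet used has $v^m\le4B\lambda^k$ and $|u^m-c_m(0)|\le2B\lambda^k$. If $k$ is large, a resource already used has $v^m\ge q_2^M(1-q_2)b_m/2$, which exceeds $4B\lambda^k$. So policy $0$ picks each of the $M$ resources once. As the option $0$ always belongs to $R(s)$, it is adjacent to every resource.

\subsection{Case (b): Two Resources}

Only strict preferences matter below, so we may assume $b_1<b_2$. Fix $\omega>0$ in $\Omega$. For $(x,w)\in[0,1]^2$, define the signal
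\[
 \Phi(x,w)=\bigl(c_1(N)-b_1x,\ b_1w,\ c_2(0)+b_2x,\ b_2w\bigr),
\]
with coordinates in the order $u^1,v^1,u^2,v^2$. Then
\begin{align*}
 F_1\Phi(x,w)&=\Phi\bigl(q_1x,\ q_2w+(1-q_2)x\bigr),\\
 F_2\Phi(x,w)&=\Phi\bigl(q_1x+1-q_1,\ q_2w+(1-q_2)(1-x)\bigr).
\end{align*}
Policy $0$ strictly prefers resource $1$ when $w>0$. Policy $\omega$ strictly prefers $2$ at the fixed point $o=\Phi(0,0)$ of $F_1$, and strictly prefers $1$ at the fixed point $\Phi(1,0)$ of $F_2$. Hence there is a $k_0$ such that, after $k_0$ successive moves to one resource, policy $\omega$ picks the other.

\emph{Conditions (A) and (C).} After any $t$ moves, the signal is within $2B\lambda^t$ of the signal $\Phi(x_t,w_t)$ produced by the same moves from $o$. If the moves at times $t-1$ and $t$ differ, the formulas above give $w_{t+1}\ge(1-q_1)(1-q_2)$. Then $w$ stays at least $q_2^k(1-q_1)(1-q_2)$ for the next $k$ steps. If $t$ exceeds some $t_0(k)$, policy $0$ picks resource $1$ throughout those steps.

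Use policy $\omega$ until the first change of resource after time $t_0(k)$, which occurs in bounded time. Then use policy $0$. This gives $k$ successive moves to $1$, and Lemma~\ref{lem:repeat} gives (A). For $k>k_0$, the two policies disagree during this run, which gives (C).

\emph{Condition (U).} Call a signal \emph{attainable} if each of its neighbourhoods is reachable from every signal in bounded time. We have just shown that $o$ is attainable. If $s$ is attainable and some policy strictly prefers $m$ at $s$, then $F_ms$ is attainable. Thus $s^\circ=F_2o=\Phi(1-q_1,1-q_2)$ is attainable, as are all $F_1^js^\circ$, and $F_2F_1^js^\circ$ for large $j$.

On the image of $\Phi$, put $\phi=w+\kappa x$. Then
\[
 \phi\circ F_1=q_2\phi,\qquad\phi\circ F_2=q_2\phi-2(1-q_2)x+\phi(s^\circ).
\]
If $\phi(s^\circ)=0$, it follows that $\phi(F_2F_1^js^\circ)\ne0$. In either case, there is an attainable $s=\Phi(x,w)$ with $x>0$, $w>0$ and $\phi\ne0$.

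For the move to $1$, the quantities in~\eqref{eq:phi} are $u^1-\bar c_1=-b_1x$, $u^2-\bar c_2=b_2x$ and $\phi^m=b_m\phi$. By Lemma~\ref{lem:sep}, there is a $j$ such that no member of $\cD_T$ vanishes at $F_1^js$. This signal is attainable and lies in the interior of its $T$-class, which proves (U).

\subsection{Case (c): Slow Smoothing}

We find a resource that policy $0$ keeps choosing, and use long stays on it to reset the smoothed costs.

Let $r$ minimise $\nu_m$. For $m\ne r$, we have $\nu_m>0$, so $0<y_m<1$. Hence $y_r<1$. Put $u_*^m=c_m(0)+b_my_m$, and let $\bar c_m$ and $\phi^m$ refer to the move to $r$. Then $u_*^m-\bar c_m=\theta-c_m(0)>0$ for $m\ne r$, whereas $u_*^r-\bar c_r<0$. So these $M$ numbers are pairwise distinct. Fix $\epsilon>0$ such that any two of them, and any two of the $\nu_m$, differ by more than $10\epsilon$.

A move made by policy $1$ is called \emph{greedy}. A \emph{$j$-block} consists of $j$ moves to $r$ followed by $g$ greedy moves, where $g$ is chosen below. We postpone the question of feasibility to Step 3. The moves of a block, the values of $u$ and the deviations do not depend on $v$ or $q_2$.

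\underline{Step 1:} \emph{Choice of $q_1$ and $g$.}
Put $\alpha=1-q_1$. In this step, the constants in $O(\cdot)$ depend only on the costs. Consider greedy moves from any signal. Let $x_t^m=(u_t^m-c_m(0))/b_m$, and let $e_t^m$ be the indicator of a move to $m$. Then
\[
 x_{t+1}^m=q_1x_t^m+\alpha e_t^m .
\]
After a bounded time, $x_t^m\ge-\alpha$ and $|\sum_mx_t^m-1|\le\alpha$. With $\theta_t=\min_mu_t^m$, we then have $x_t^m\ge(\theta_t-c_m(0))^+/b_m-\alpha$. Summing over $m$ and comparing with~\eqref{eq:nu} gives $\theta_t\le\theta+O(\alpha)$.

So a resource that has just been chosen satisfies $x^m\le y_m+O(\alpha)$. For a resource that is not chosen, $x^m$ is multiplied by $q_1$. After a further bounded time, the upper bound therefore holds for every resource. Together with the estimate on the sum, it gives $x_t^m=y_m+O(\alpha)$. From then on, the deviation is
\[
 b_m|e_t^m-x_t^m|=b_m\bigl(y_m+(1-2y_m)e_t^m\bigr)+O(\alpha).
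\]
Moreover, $\sum_{t<g}(e_t^m-x_t^m)=(x_g^m-x_0^m)/\alpha$. Over $g$ greedy moves, the frequency of $m$ is thus $y_m+O(\alpha)+o(1)$, and the mean deviation is $\nu_m+O(\alpha)+o(1)$. Here $o(1)$ refers to $g\to\infty$, uniformly in the initial signal. A preceding run of moves to $r$, of any length, adds at most $2B/\alpha$ to the sum of the deviations.

Hence there is a $\bar q_1<1$ such that, for $q_1>\bar q_1$, we can fix $g$ with the following properties, valid for every $j$-block from every signal:
\begin{itemize}
\item the greedy part uses every resource $m\ne r$;
\item the block ends with $\|u-u_*\|_\infty\le\epsilon$;
\item the deviations of each resource $m$ sum to within $\epsilon g$ of $g\nu_m$.
\end{itemize}

\underline{Step 2:} \emph{A long stay fixes the greedy moves.}
Start with $\|u-u_*\|_\infty\le\epsilon$. After $j$ moves to $r$ and a given word of $t<g$ further moves, the difference between the smoothed costs of $m$ and $l$ is
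\[
 A+q_1^{j+t}\bigl[(u^m-\bar c_m)-(u^l-\bar c_l)\bigr],
\]
where $A$ depends only on the word, $m$ and $l$. The bracket is bounded, non-zero and of constant sign. For large $j$, the whole expression therefore has a non-zero sign independent of $j$ and $u$, whether or not $A=0$. There are finitely many such words. So there are a $j_0$ and a word $G$ such that the greedy part of every $j$-block is $G$, whenever $j\ge j_0$ and $\|u-u_*\|_\infty\le\epsilon$.

\underline{Step 3:} \emph{Choice of $q_2$, and condition (C).}
Put $\ell=j_0+1+g$ and $a_0=g/\ell$. Choose $\bar q_2\in(q_1,1)$ so that $q_2>\bar q_2$ implies
\begin{equation}\label{eq:q2}
 2B\ell(1-q_2)\le\epsilon a_0\qquad\text{and}\qquad2B\kappa\le\epsilon a_0 .
\end{equation}
Let $U$ be the compact set of signals with $\|u-u_*\|_\infty\le\epsilon$ for which there is an $a\ge a_0$ with
\[
 |v^m-a\nu_m|\le3\epsilon a\quad\text{for all }m .
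\]
On $U$, any two volatilities differ by more than $4\epsilon a_0$, and $v^r$ is the smallest. In $\ell$ steps, each volatility changes by at most $\epsilon a_0$. So policy $0$ picks $r$ throughout any block of length $\ell'\le\ell$ started in $U$, and such a block is feasible.

By Step 1, a block of length $\ell'\le\ell$ from any signal replaces $v^m$ by
\[
 q_2^{\ell'}v^m+(1-q_2)(g\nu_m+\rho_m),\qquad|\rho_m|\le\epsilon g+2B\ell^2(1-q_2)\le2\epsilon g .
\]
It therefore leads from $U$ into $U$, with $a$ replaced by $q_2^{\ell'}a+(1-q_2)g$. This is at least $a_0$, because $q_2^{\ell'}\ge1-\ell(1-q_2)$.

From an arbitrary signal, $0$-blocks are feasible. After $k$ of them,
\[
 |v^m-a_k\nu_m|\le2\epsilon a_k+2Bq_2^{kg},\qquad a_k=(1-q_2)g\,\frac{1-q_2^{kg}}{1-q_2^g}\quad(k\ge1).
\]
Since $\lim_ka_k\ge1>a_0$, the set $U$ is reachable in bounded time. In a block started in $U$, policy $1$ picks every $m\ne r$ while policy $0$ picks $r$. This proves (C).

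\underline{Step 4:} \emph{Conditions (A) and (U).}
Let $W$ be the map given by $j_0$ moves to $r$ followed by $G$, and let $W'=W\circ F_r$. By Steps 2 and 3, both sequences of moves are feasible from $U$, and both maps send $U$ into itself. Their lengths differ by one.

Let $\cA$ be their attractor, the unique non-empty compact set with $\cA=W\cA\cup W'\cA$~\cite{Hut}. It lies in every non-empty closed set invariant under both maps. In particular, it lies in $U$ and in
\[
 X_0=\{s\in X:c_m(0)\le u^m\le c_m(N)\text{ for all }m\}.
\]
On the invariant set $X_0$, each $F_m$ coincides with one of the invertible affine maps $F_{n,\sigma}$. In the next two paragraphs, we identify it with that map.

Let $E$ be the affine hull of $\cA$. Both $W$ and $W'$ map $E$ into itself, hence onto itself, and so $F_rE=E$. By the choice of $\epsilon$ and by~\eqref{eq:q2}, every point of $U$ satisfies the hypothesis of Lemma~\ref{lem:sep} for the move to $r$. Consequently, no member of $\cD$ vanishes on all of $E$, and so none vanishes on all of $\cA$.

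Every non-empty relatively open subset of $\cA$ contains the image of $\cA$ under some composition of $W$ and $W'$. The family $\cD$ is closed under composition with these maps. So the zero set of each member of $\cD$ is nowhere dense in $\cA$, and there is an $x\in\cA$ at which no member of $\cD_T$ vanishes.

A neighbourhood of $x$ lies in one $T$-class, and some composition of $W$ and $W'$ maps all of $U$ into that neighbourhood. From any signal, go to $U$, apply either $W$ or $W'$, and then apply this composition. The same $T$-class is reached at two consecutive, bounded times. This proves (A) and (U), and completes the proof of Theorem~\ref{thm:main}.

\end{document}
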